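# Counting $p$-eigenvalues: superexponential spectra of graph and hypergraph $p$-Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning with a hypergraph $p$-Laplacian relies on $n$ variational eigenvalues and on the minimization of a nonconvex Rayleigh quotient. We ask how many other eigenvalues and local minima there can be for the star and clique $p$-Laplacians of Saito and Herbster, when arbitrary positive edge weights are allowed. For every fixed $p>1$ that is not an even integer, we construct weighted graphs on at most $n$ vertices with $n^{\Omega(n)}$ distinct eigenvalues, and weighted hypergraphs with $2^{\Omega(n^2)}$. The best earlier lower bound that we know is exponential. All the eigenvalues we construct are local minimum values of the partitioning objective. For odd integers $p\ge3$, both exponents are optimal up to a constant factor. For even integers $p\ge4$, the largest possible number is only $2^{\Theta(n)}$. For non-integer $p$ we prove the lower bounds only.

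**Keywords** Spectral clustering · Hypergraph $p$-Laplacian · Nonlinear eigenvalues · Local minima

## 1 Introduction

The Laplacian of a graph on $n$ vertices has $n$ eigenvalues, and its second eigenvector gives a relaxed balanced cut. The $p$-Laplacian replaces squares by $p$-th powers and brings the relaxation closer to the cut problem as $p\to1$ (Bühler and Hein, 2009). Saito and Herbster (2022) extended this approach to a class of hypergraph $p$-Laplacians that includes star (STAR) and clique (CLIQUE) geometries for every $p>1$.

Their work leaves two related matters open. They obtain a min-max sequence of eigenvalues, but do not know whether it lists the whole spectrum. They also identify the second eigenvalue as the minimum of a quotient $R_p^{(2)}$, and impose a $p$-orthogonality constraint in the hope of reaching a better local optimum. For graphs it is known that the min-max sequence can be incomplete (Amghibech, 2003). Recently Colbrook (2026) showed that it can miss exponentially many eigenvalues.

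We show that the true number is larger, and that its growth depends on the arithmetic of $p$ (Table 1). An even power $|x|^p$ is a polynomial, so the count is limited by the dimension and the degree. Every other power has a singularity at zero. We use the singularities of the individual edges to create local minima, so that the count grows with the number of edges at a vertex.

**Table 1** Largest number of distinct eigenvalues on at most $n$ vertices, for fixed $p$ and arbitrary positive edge weights. The last three rows also hold for the number of local minimum values of $R_p^{(2)}$.

| | Graphs | Hypergraphs (STAR, CLIQUE) |
|---|---|---|
| $p=2$ | $n$ | $n$ |
| even $p\ge4$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| odd $p\ge3$ | $n^{\Theta(n)}$ | $2^{\Theta(n^2)}$ |
| non-integer $p>1$ | at least $n^{\Omega(n)}$ | at least $2^{\Omega(n^2)}$ |

Our contributions are as follows.

1. For each $p>1$ other than an even integer, we prove a lower bound in terms of the number of vertices, the edge size and the average degree (Theorem 3). It is superexponential already for weighted graphs.
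2. For each integer $p\ge3$, we prove an upper bound that matches our lower bound up to a constant factor in the exponent (Theorem 4 and Corollary 5).
3. We show that the eigenvalues we construct are local minimum values of $R_p^{(2)}$, and that the $p$-orthogonality constraint removes none of them (Corollary 14).

*The proofs are collected in the appendix.*

## 2 Preliminaries

This section fixes the hypergraph notation and the eigenproblem. Throughout, $p>1$ is fixed.

### 2.1 Hypergraph notions

A weighted hypergraph $G=(V,E,w)$ has a finite vertex set $V$, a family $E$ of subsets of $V$ of size at least two, and weights $w(e)>0$. It is a graph if all edges have size two. We put $\deg(v)=\sum_{e\ni v}w(e)$. The vertex weights $\mu$ are *unnormalized* if $\mu\equiv1$ and *normalized* if $\mu=\deg$.

For $f\in\mathbb R^V$, let $\bar f(e)$ be the mean of $f$ on $e$, and let

$$\|f\|^p=\sum_v\mu(v)|f(v)|^p,\qquad [f]=\min_{c\in\mathbb R}\|f-c\mathbf 1\|.$$

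The vector called $\psi$ by Saito and Herbster (2022) is $\psi(v)=\mu(v)^{1/p}f(v)$.

### 2.2 $p$-Dirichlet sum and $p$-eigenproblem

The STAR and CLIQUE gradients of an ordered edge $[v_1,\dots,v_s]$ are multiples of $\sum_i(f(v_i)-f(v_1))$ (Saito and Herbster, 2022, Eqs. (51), (52) and (56)). Summing over the orderings gives the $p$-Dirichlet sum

$$S_p(f)=\sum_{e\in E}w(e)\,\kappa_{|e|}\sum_{v\in e}|f(v)-\bar f(e)|^p. \tag{1}$$

The constants $\kappa_s>0$ depend on the geometry, and our results hold for every choice of them. A common factor only rescales the spectrum, so we assume $\kappa_2=2^{p-1}$. An edge $\{u,v\}$ of weight $w$ then contributes $w|f(u)-f(v)|^p$, and on graphs we recover the usual $p$-Laplacian.

Let $\xi_p(x)=|x|^{p-1}\operatorname{sgn}x$. A number $\lambda$ is a *$p$-eigenvalue* if some $f\ne0$ satisfies

$$\frac1p\frac{\partial S_p}{\partial f(v)}(f)=\lambda\,\mu(v)\,\xi_p(f(v))\qquad\text{for all }v\in V. \tag{2}$$

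The partitioning objective, defined on nonconstant vectors, is

$$R_p^{(2)}(f)=\frac{S_p(f)}{[f]^p}.$$

It is invariant under $f\mapsto\alpha f+c\mathbf 1$ for $\alpha\ne0$. A *local minimum value* is its value at a local minimizer. The following fact is standard.

**Proposition 1** *Every local minimum value of $R_p^{(2)}$ is a $p$-eigenvalue.*

## 3 Number of $p$-eigenvalues

This section states the bounds. We track the edge size and the average number of edges at a vertex, so that sparse and dense hypergraphs are covered together.

**Definition 2** Let $2\le r\le n$ be integers and let $d\ge1$. Consider the connected weighted hypergraphs with at most $n$ vertices, edges of size at most $r$, and $\sum_e|e|\le dn$. Fix one of the two normalizations. Over this class, let $N_p(n,r,d)$ be the supremum of the number of distinct $p$-eigenvalues. Let $L_p(n,r,d)$ be the supremum of the number of distinct local minimum values of $R_p^{(2)}$. Put

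$$\rho=\min\{d,\ (3n/r)^r\}.$$

Proposition 1 gives $L_p\le N_p$. Our main result is the following lower bound.

**Theorem 3** *Let $p>1$ and $p\ne2$. There are constants $c,C>0$, depending only on $p$, such that for all $n,d\ge C$ and $2\le r\le n$,*

$$L_p(n,r,d)\ \ge\ \begin{cases}\rho^{\,cn}&\text{if $p$ is not an even integer,}\\ 2^{cn}&\text{if $p$ is an even integer.}\end{cases}$$

*This holds in both normalizations, and the examples can be taken with positive integer edge weights.*

For integer $p$, a count of real algebraic components gives the converse.

**Theorem 4** *Let $p\ge2$ be an integer. In both normalizations,*

$$N_p(n,r,d)\ \le\ \begin{cases}p(2p-1)^n(6\rho)^n&\text{if $p$ is odd,}\\ p(2p-1)^n&\text{if $p$ is even.}\end{cases}$$

Combining the two theorems determines the order of the exponent.

**Corollary 5** *Fix an integer $p\ge3$. For $n,d\ge C(p)$ and $2\le r\le n$, both $\log N_p$ and $\log L_p$ are $\Theta(n\log\rho)$ if $p$ is odd, and $\Theta(n)$ if $p$ is even.*

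The choice $r=2$, $d=n$ allows all graphs and gives $\rho=n$. The choice $r=n$, $d=2^n$ allows all hypergraphs and gives $\rho=2^n$. This yields the last three rows of Table 1. The min-max sequence has at most $n$ terms, so all but at most $n$ of these eigenvalues lie outside it.

## 4 Construction of many local minima

This section describes the construction behind Theorem 3. We first find a function of one variable with many local minima. We then realize many independent copies of it in one hypergraph, using a bounded number of private vertices per copy and one shared set of vertices.

### 4.1 Wells

The construction passes through several limits, so we count local minima that survive perturbation.

**Definition 6** Let $F$ be a lower semicontinuous function from an open subset of $\mathbb R^k$ to $(-\infty,\infty]$. A *well* of $F$ is a nonempty compact subset $B$ of its domain with $\min_BF<\min_{\partial B}F$. Its *level* is $\min_BF$. We write $\nu(F)$ for the number of distinct levels.

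Each level is a local minimum value. Adding a constant to $F$, or multiplying it by a positive constant, does not change $\nu(F)$.

Below, $\Lambda\to\infty$ through the integers and $M$ is finite. We say that $F_\Lambda$ *$\Gamma$-converges* to $F$ if, for every $x$:

- $\liminf F_\Lambda(x_\Lambda)\ge F(x)$ for all sequences $x_\Lambda\to x$;
- $F_\Lambda(x_\Lambda)\to F(x)$ for some sequence $x_\Lambda\to x$.

Locally uniform convergence of continuous functions is a special case.

**Lemma 7** *If continuous functions $F_\Lambda$ $\Gamma$-converge to $F$ and $\nu(F)\ge M$, then $\nu(F_\Lambda)\ge M$ for all large $\Lambda$.*

**Lemma 8** *Let $F$ be lower semicontinuous on $\Omega\times\mathbb R^l$, with $\Omega$ open. Let $\phi:\Omega\to\mathbb R^l$ and $\bar F(x)=F(x,\phi(x))$ be continuous and finite. If $F(x,y)>\bar F(x)$ whenever $y\ne\phi(x)$, then $\nu(F)\ge\nu(\bar F)$.*

### 4.2 From sums to Rayleigh quotients

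It is easier to design a sum than a quotient. The next definition allows linear terms and one-variable powers of either sign.

**Definition 9** A *model* on a finite set $U$ is a function

$$\Phi(y)=S_p^H(y)+\sum_{u\in U}\big(a_u|y_u|^p+b_uy_u\big),\qquad y\in\mathbb R^U.$$

Here $S_p^H$ is the sum (1) for a weighted hypergraph $H$ on $U$, not necessarily connected, and $a_u,b_u$ are arbitrary real numbers.

**Proposition 10** *Let $\Phi$ be a model on $U$ with $\nu(\Phi)\ge M$. In either normalization, there is a connected hypergraph with positive integer weights and at most $2(|U|+3)$ vertices for which $R_p^{(2)}$ has at least $M$ distinct local minimum values. Its edges are those of $H$ together with at most $3|U|+5$ edges of size two.*

### 4.3 A function of one variable

Put

$$D=\begin{cases}p&\text{if $p$ is an integer,}\\ \lceil2p+2\rceil&\text{otherwise.}\end{cases}$$

A sum of equally spaced translates of $|x|^p$ is a smooth function plus a periodic ripple. A polynomial of bounded degree cancels the smooth part on a long interval.

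**Proposition 11** *Suppose that $p$ is not an even integer. For every sufficiently large integer $K$, there is a polynomial $P$ such that*

$$g(x)=\sum_{l=-K}^{K}|x-l|^p+P(x)$$

*satisfies $\nu(g)\ge\sqrt K$. If $p$ is not an integer, $P$ has degree at most $D$. If $p$ is odd, $P(x)+\frac{2}{p+1}x^{p+1}$ has degree at most $D$.*

Each term $|x-l|^p$ will cost one edge to the shared vertices. The polynomial will cost a bounded number of private vertices, by the next two lemmas.

**Lemma 12** *Every polynomial of degree at most $D$ is a locally uniform limit of functions $\sum_{i=1}^{D+1}c_i|x+\alpha_i|^p$ with real $c_i,\alpha_i$.*

**Lemma 13** *Let $p\ge3$ be odd. There are numbers $\omega_\Lambda$, positive for large $\Lambda$, and polynomials $Q_\Lambda$ of degree at most $p$ such that, locally uniformly in $x$,*

$$\omega_\Lambda\min_{y\in\mathbb R}\big\{|x-y|^p+(y+\Lambda)^2\big\}-Q_\Lambda(x)\ \longrightarrow\ -x^{p+1}.$$

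## 5 Consequence for hypergraph partitioning

The algorithm of Saito and Herbster (2022) is derived from their Eq. (20), which minimizes $R_p^{(2)}$ under exact $p$-orthogonality to the first eigenvector. In our coordinates the constraint is

$$\sum_v\mu(v)^{2(p-1)/p}\,\xi_p(f(v))=0. \tag{3}$$

**Corollary 14** *Every local minimum value of $R_p^{(2)}$ is also a local minimum value under the constraint (3). Hence, if $p>1$ is not an even integer, the constrained problem can have $n^{\Omega(n)}$ distinct local minimum values on weighted graphs and $2^{\Omega(n^2)}$ on weighted hypergraphs.*

In contrast, for even $p$ the quotient has at most $p(2p-1)^n$ local minimum values, however many hyperedges are present. These statements count local optima. They do not compare the quality of the resulting cuts.

## 6 Related work

This section places the bounds among earlier counts and credits the methods we borrow.

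Amghibech (2003) showed that the graph $p$-Laplacian can have more eigenvalues than vertices. On trees, the variational eigenvalues exhaust the spectrum (Deidda et al., 2023). The counting problem is surveyed by Deidda et al. (2025).

The closest work is Colbrook (2026). It proves finiteness of the graph spectrum and, for every $p>1$ with $p\ne2$, constructs complete graphs with positive integer weights and exponentially many eigenvalues. Theorem 3 replaces exponential growth by $n^{\Omega(n)}$ whenever $p$ is not even. For even $p$, our exponential lower bound adds only that the eigenvalues can be local minimum values. We know of no earlier count for the STAR and CLIQUE hypergraph $p$-Laplacians.

For even $p$, Eq. (2) is a tensor eigenproblem, and exponential upper bounds for such problems are known (Cartwright and Sturmfels, 2013). Theorem 4 is a routine application of Milnor (1964), which we include to show that Theorem 3 is sharp.

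Three ingredients of the construction are classical. Persistence of local minimizers under $\Gamma$-convergence goes back to Kohn and Sternberg (1989). The ripple in Proposition 11 is the periodic remainder of Euler–Maclaurin summation. Multiplying local minima by using independent coordinates appears in Auer et al. (1995), for the loss of a single neuron. Our task is to realize these ingredients with positive edge weights, prescribed vertex weights and few vertices.

## 7 Conclusion

We have shown that weighted graph and hypergraph $p$-Laplacians can have superexponentially many eigenvalues exactly when $p>1$ is not an even integer. For integer $p\ge3$, we have determined the order of the exponent in terms of the number of vertices, the edge size and the average degree. The same bounds hold for the local minimum values of the partitioning objective.

Two questions remain. First, we have no matching upper bound for non-integer $p$. Second, our weights come from successive limits, and we do not bound their size or the gaps between the eigenvalues. It would be useful to know whether superexponential spectra also occur for unweighted graphs.

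## Appendix

### Proof of Proposition 1

Shift a local minimizer $f$ by a constant so that $[f]=\|f\|$. The convex function $[\cdot]^p$ lies below the differentiable function $\|\cdot\|^p$ and touches it at $f$. It is therefore differentiable at $f$, with the same gradient. The equation $\nabla R_p^{(2)}(f)=0$ is now Eq. (2) with $\lambda=R_p^{(2)}(f)$. ∎

### Proof of Lemmas 7 and 8

For Lemma 7, let $B$ be a well of $F$. A minimizer of $F$ on $B$ is an interior point, so the second condition of $\Gamma$-convergence gives $\limsup\min_BF_\Lambda\le\min_BF$. The first condition and compactness give $\liminf\min_AF_\Lambda\ge\min_AF$ for $A=B$ and for $A=\partial B$. Hence $B$ is eventually a well of $F_\Lambda$, and its level converges to $\min_BF$. Apply this to $M$ wells with distinct levels.

For Lemma 8, let $B$ be a well of $\bar F$ with level $\ell$, and put

$$B'=\{(x,y):x\in B,\ |y-\phi(x)|\le1\}.$$

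This set is compact and $\min_{B'}F=\ell$. At a boundary point, either $x\in\partial B$ or $y\ne\phi(x)$. In both cases $F(x,y)>\ell$. A lower semicontinuous function attains its minimum on the compact set $\partial B'$, so $B'$ is a well of level $\ell$. ∎

### Proof of Proposition 10

**Unnormalized case.** Multiply $\Phi$ by a small positive constant so that $a_u>-1$ for all $u$. Add three vertices $o,v_+,v_-$ to $H$, with the following edges.

- Join each $u\in U$ to $o$ with weight $1+a_u$.
- If $b_u<0$, join $u$ to $v_+$. If $b_u>0$, join $u$ to $v_-$. In either case use the weight $|b_u|\Lambda^{1-p}/p$.
- Join $o$ to $v_+$ and to $v_-$, with weights chosen so that $\deg(v_+)=\deg(v_-)=1$.

For large $\Lambda$ all these weights are positive and the hypergraph is connected. We have added at most $2|U|+2$ edges.

For $y\in\mathbb R^U$ and $t>0$, define $f$ by

$$f|_U=y,\qquad f(o)=0,\qquad f(v_+)=\Lambda,\qquad f(v_-)=-\Lambda t. \tag{4}$$

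These are coordinates on the open set $\{f(v_-)<f(o)<f(v_+)\}$, modulo constants and positive scaling. Thus a local minimum of $R_p^{(2)}$ in $(y,t)$ is a local minimum among all nonconstant vectors.

Since $\deg(v_\pm)=1$, we have

$$\begin{aligned}S_p(f)-\|f\|^p={}&S_p^H(y)+\sum_ua_u|y_u|^p+\sum_{b_u<0}|b_u|\frac{|\Lambda-y_u|^p-\Lambda^p}{p\Lambda^{p-1}}\\&+\sum_{b_u>0}b_u\frac{|\Lambda t+y_u|^p-(\Lambda t)^p}{p\Lambda^{p-1}}.\end{aligned}$$

As $\Lambda\to\infty$, this converges locally uniformly to a continuous function of $(y,t)$ that equals $\Phi(y)$ at $t=1$. Also, locally uniformly,

$$\Lambda^{-p}\|f\|^p\to1+t^p,\qquad\Lambda^{-p}[f]^p\to\sigma(t):=\min_c\big\{|1-c|^p+|t+c|^p+(|U|+1)|c|^p\big\}.$$

The expression in braces is convex in $c$, with derivative $p(t^{p-1}-1)$ at $c=0$. Hence $\sigma(1)=2$, and $0<\sigma(t)<1+t^p$ for $t\ne1$.

Consider

$$F_\Lambda(y,t):=2\Lambda^p\big(R_p^{(2)}(f)-1\big)=2\,\frac{\big(S_p(f)-\|f\|^p\big)+\big(\|f\|^p-[f]^p\big)}{\Lambda^{-p}[f]^p}.$$

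The second bracket in the numerator is nonnegative. Along a sequence converging to $(y,t)$ with $t\ne1$, it tends to infinity, and so does $F_\Lambda$. Along a sequence converging to $(y,1)$, we get $\liminf F_\Lambda\ge\Phi(y)$.

For fixed $y$ and large $\Lambda$, define $t_\Lambda$ by

$$t_\Lambda^{p-1}=1+\Lambda^{1-p}\sum_u\xi_p(y_u).$$

Then $t_\Lambda\to1$ and $\sum_v\xi_p(f(v))=0$. The latter identity means that $[f]=\|f\|$, so $F_\Lambda(y,t_\Lambda)\to\Phi(y)$.

Thus $F_\Lambda$ $\Gamma$-converges to the function that equals $\Phi(y)$ for $t=1$ and $+\infty$ otherwise. By Lemma 8, with $\log t$ as the last coordinate, this limit has at least $M$ levels. By Lemma 7, so does $F_\Lambda$ for large $\Lambda$. Fix such a $\Lambda$, and call the resulting hypergraph $G$.

**Normalized case.** Attach to each vertex $v$ of $G$ a new vertex $v'$ by an edge of weight $\Lambda'$. This adds $|U|+3$ vertices and as many edges. Use the coordinates (4), together with the values $f'(v)$ at the new vertices.

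Every degree divided by $\Lambda'$ tends to $1$. Therefore $2\Lambda'$ times the normalized quotient equals

$$2\,\frac{S_p^G(f)+\Lambda'\sum_v|f(v)-f'(v)|^p}{\min_c\sum_v\big(|f(v)-c|^p+|f'(v)-c|^p\big)+o(1)},$$

where the error is locally uniform. As $\Lambda'\to\infty$, this $\Gamma$-converges to the unnormalized quotient of $G$ when $f'=f$, and to $+\infty$ otherwise. Lemmas 8 and 7 again give $M$ levels.

**Integer weights.** In either case, the quotient depends continuously on the weights, locally uniformly in the chosen coordinates. By Lemma 7 we may take the weights rational. Clearing denominators multiplies the quotient by a positive constant. ∎

### Proof of Proposition 11

Let $h(a)=-\zeta(-p,a)$, where $\zeta$ is the Hurwitz zeta function. We use the following standard facts (Olver et al., 2010, Sect. 25.11).

- The function $h$ is analytic for $a>0$, and $h(a+1)-h(a)=a^p$.
- If $p$ is an integer, then $h=B_{p+1}/(p+1)$, where $B_{p+1}$ is the monic Bernoulli polynomial of degree $p+1$.
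- If $p$ is not an integer and $k>p+1$, then $h^{(k)}(a)=-p(p-1)\cdots(p-k+1)\sum_{i\ge0}(a+i)^{p-k}$.

Put $Z_K(x)=h(K+1+x)+h(K+1-x)$. Let $|x|<K$, and suppose that $x$ has fractional part $t\ne0$. Telescoping separately over $l<x$ and $l>x$ gives

$$\sum_{l=-K}^K|x-l|^p=Z_K(x)+\Pi(x),\qquad\Pi(x)=-h(t)-h(1-t). \tag{5}$$

By (5), $\Pi$ extends to a continuous $1$-periodic function, which does not depend on $K$. It is not constant. Indeed, $Z_K$ and the terms with $l\ne0$ are analytic at $0$, whereas $|x|^p$ is not, because $p$ is not even. Let $\delta=(\max\Pi-\min\Pi)/2>0$.

If $p$ is odd, put $T=Z_K$. This is a polynomial of degree $p+1$ with leading coefficient $2/(p+1)$.

If $p$ is not an integer, let $T$ be the Taylor polynomial of $Z_K$ at $0$ of degree $D$, and put $k=D+1>2p+2$. On $|x|\le\sqrt K$ we have $Z_K^{(k)}=O(K^{p+1-k})$. Hence $|Z_K-T|=O(K^{p+1-k/2})$ there, which tends to zero.

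In both cases set $P(x)=\delta x-T(x)$. For large $K$,

$$|g(x)-\Pi(x)-\delta x|\le\delta/4\qquad\text{for }|x|\le\sqrt K. \tag{6}$$

Let $x^*$ maximize $\Pi$, and let $I_i=[x^*+i,x^*+i+1]$ for $i\in\mathbb Z$. The minimum of $\Pi(x)+\delta x$ on $I_i$ has the form $\ell+\delta i$, with $\ell$ independent of $i$. The values at both endpoints exceed this minimum by at least $\max\Pi-\min\Pi-\delta=\delta$.

By (6), every $I_i$ contained in $[-\sqrt K,\sqrt K]$ is a well of $g$, with level within $\delta/4$ of $\ell+\delta i$. These levels are distinct, and there are at least $2\sqrt K-2\ge\sqrt K$ of them. ∎

### Proof of Lemmas 12 and 13

For Lemma 12, take $\alpha_i=i\Lambda$. The coefficient of $x^k$ in the Taylor expansion of $\sum_ic_i|x+i\Lambda|^p$ at $0$ is

$$\binom pk\Lambda^{p-k}\sum_{i=1}^{D+1}c_i\,i^{p-k}.$$

By the choice of $D$, we have $\binom pk\ne0$ for $0\le k\le D$. The matrix $(i^{p-k})_{k,i}$ is a Vandermonde matrix with rescaled columns, so it is invertible. We can therefore match the coefficients of the given polynomial with $c_i=O(\Lambda^{D-p})$. On compact sets, the Taylor remainder is $O(\Lambda^{D-p}\Lambda^{p-D-1})=O(1/\Lambda)$.

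For Lemma 13, let $W(x)=\min_s\{|s|^p+(x-s)^2\}$. The minimum in the statement equals $W(x+\Lambda)$. For $x>0$, the minimizer $s=s(x)>0$ satisfies

$$x=s+\tfrac p2s^{p-1},\qquad W'(x)=2(x-s(x)).$$

Put $\theta=1/(p-1)\in(0,1)$, $u=x^{-\theta}$ and $s=z/u$. The equation for $s$ becomes $1=u^{p-2}z+\frac p2z^{p-1}$. By the implicit function theorem, its positive solution $z(u)$ is analytic near $u=0$, with $z(0)>0$. We may thus differentiate the series $s(x)=x^\theta z(x^{-\theta})$ term by term. As $x\to\infty$, this gives

$$W^{(p+1)}(x)=-2s^{(p)}(x)\sim-2z(0)\,\theta(\theta-1)\cdots(\theta-p+1)\,x^{\theta-p}.$$

The product $\theta(\theta-1)\cdots(\theta-p+1)$ has $p-1$ negative factors, and $p-1$ is even. Hence $W^{(p+1)}(\Lambda)<0$ for large $\Lambda$. Moreover, $W^{(p+1)}(x+\Lambda)/W^{(p+1)}(\Lambda)\to1$ locally uniformly in $x$.

Take $\omega_\Lambda=-(p+1)!/W^{(p+1)}(\Lambda)$, and let $Q_\Lambda$ be the Taylor polynomial of degree $p$ of $\omega_\Lambda W(x+\Lambda)$ at $x=0$. The Lagrange form of the remainder gives the claim. ∎

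### Proof of Theorem 3

We first treat the case where $p$ is not even. Throughout, $n$ and $d$ are sufficiently large in terms of $p$.

**Parameters.** Put

$$j_0=\min\{r-1,\lfloor n/8\rfloor\},\qquad q=\Big\lfloor\frac n{4j_0}\Big\rfloor\ge2,\qquad J=\min\{q^{j_0},\lfloor\sqrt d\rfloor\},$$

$$j=\lceil\log_qJ\rceil,\qquad K=\Big\lfloor\frac{J-1}2\Big\rfloor,\qquad m=\Big\lfloor\frac n{16(D+2)}\Big\rfloor.$$

Then $1\le j\le j_0$, and

$$j+1\le\min\{r,J\},\qquad jq\le n/4,\qquad2K+1\le J\le q^j. \tag{7}$$

We have $j_0\ge r/16$ and $q\ge n/(8r)$. Hence $3n/r\le24q\le q^6$, and so $J\ge\rho^{1/96}$. Since $(3n/r)^r\ge n$, we also have $\rho\ge\min\{n,d\}$. Thus $K$ is large enough for Proposition 11.

**Step 1: independent copies.** Let $g$ be as in Proposition 11, and choose $M=\lceil\sqrt K\rceil$ wells of $g$ with distinct levels $\ell_1,\dots,\ell_M$. For positive $\tau_1,\dots,\tau_m$, put

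$$F(x)=\sum_{i=1}^m\tau_i\,g(x_i).$$

Every product of $m$ of the chosen wells is a well of $F$, with level $\sum_i\tau_i\ell_{k_i}$. These $M^m$ sums are distinct if $\tau$ avoids finitely many hyperplanes. Fix such a $\tau$.

We now modify $F$ in stages, keeping at least $M^m$ levels. Each stage uses a new parameter $\Lambda$, which is chosen large and fixed before the next stage begins.

**Step 2: the leading term for odd $p$.** If $p$ is odd, $F$ contains positive multiples of the terms $-x_i^{p+1}$. Replace them by the approximations of Lemma 13. By Lemma 7, at least $M^m$ levels remain.

Next drop the minimization over $y$, and treat its argument as a new variable $y_i$. The minimizer is unique and continuous in $x_i$, so Lemma 8 applies. If $p$ is not an integer, this step is skipped.

Call the $x_i$, and the $y_i$ if present, the *main variables*. There are at most $2m$ of them. The function is now a sum of

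- positive multiples of the terms $|x_i-l|^p$ and, for odd $p$, of $|x_i-y_i|^p$;
- one polynomial of degree at most $D$ in each main variable.

**Step 3: shared vertices.** Introduce $jq$ vertices $(k,s)$, where $0\le k<j$ and $0\le s<q$. For now, give them the fixed values

$$\pi_{k,s}=jsq^k-K+\Lambda\gamma_k.$$

Here $\gamma_0=1-j$ and $\gamma_k=1$ for $k\ge1$, so that $\sum_k\gamma_k=0$.

For each integer $l\in[-K,K]$, write $l+K=\sum_{k<j}s_kq^k$ in base $q$, which is possible by (7). Let $e_{i,l}$ be the edge consisting of the vertex of $x_i$ and the $j$ vertices $(k,s_k)$. The values of these $j$ vertices sum to $jl$, so the mean on $e_{i,l}$ is $(x_i+jl)/(j+1)$.

If $j=1$, the edge with unit weight contributes exactly $|x_i-l|^p$ to (1). If $j\ge2$, it contributes

$$\kappa_{j+1}\left(\Big(\frac j{j+1}\Big)^p|x_i-l|^p+\sum_{k<j}\Big|\pi_{k,s_k}-\frac{x_i+jl}{j+1}\Big|^p\right).$$

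In this case every $\gamma_k$ is nonzero. Each term of the last sum is therefore a polynomial in $x_i$ of degree at most $\lfloor p\rfloor$, plus an error that is $O(\Lambda^{p-\lfloor p\rfloor-1})=o(1)$ on compact sets.

We may thus replace each positive multiple of $|x_i-l|^p$ by the contribution of $e_{i,l}$, with a suitable positive weight, minus a polynomial of degree at most $D$. We absorb this polynomial into the existing polynomial in $x_i$. By Lemma 7, at least $M^m$ levels remain.

**Step 4: polynomials.** By Lemmas 12 and 7, we may replace the polynomial in each main variable $z$ by $D+1$ terms of the form $c|z+\alpha|^p$.

**Step 5: freeing the constants.** For $\alpha\in\mathbb R$, put

$$Y_\alpha(s)=|s|^p-p\,\xi_p(\alpha)s+(p-1)|\alpha|^p.$$

By strict convexity, $Y_\alpha\ge0$, with equality only at $s=\alpha$. Make the following two changes.

- For each term $c|z+\alpha|^p$, introduce a variable $u$, replace the term by $c|u|^p$, and add the penalty $\Lambda Y_\alpha(u-z)$.
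- For each shared vertex, replace its fixed value $\pi$ by a variable $u$, and add the penalty $\Lambda Y_\pi(u)$.

The penalties all vanish exactly when the new variables take prescribed values, which are affine functions of the main variables. As $\Lambda\to\infty$, the new function $\Gamma$-converges to the function of Step 4 on that affine subspace, and to $+\infty$ elsewhere. By Lemmas 8 and 7, it has at least $M^m$ levels for large $\Lambda$.

Up to an additive constant, this function is a model. Indeed, $\Lambda|u-z|^p$ is the contribution of an edge of size two, and the rest of the penalties consists of linear terms and multiples of $|u|^p$.

**Counting.** The model has

$$|U|\le2m(D+2)+jq\le3n/8$$

variables. Its edges are the $m(2K+1)$ edges $e_{i,l}$, each of size $j+1\le r$, and at most $|U|$ further edges of size two.

Proposition 10 gives a connected hypergraph with positive integer weights and at most $3n/4+6\le n$ vertices. By (7), it satisfies

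$$\sum_e|e|\le mJ^2+2(4|U|+5)\le\frac{dn}{16}+3n+10\le dn.$$

Its quotient has at least $M^m\ge K^{m/2}$ distinct local minimum values. Since $K\ge J/3\ge\rho^{1/96}/3$ and $\rho$ is large, this is at least $\rho^{cn}$ for some $c=c(p)>0$.

**Even $p\ge4$.** Take $g(x)=(x^2-1)^2+x/10$, which has degree $4\le D$. The intervals $[-2,0]$ and $[0,2]$ are wells. The first has a negative level and the second a nonnegative one. Apply Steps 1, 4 and 5 with $M=2$ and no shared vertices, and then Proposition 10. The result is a graph with at most $n$ vertices, $\sum_e|e|\le3n+10\le dn$, and at least $2^m$ local minimum values. ∎

### Proof of Theorem 4 and Corollary 5

We use the following bound of Milnor (1964). A real algebraic subset of $\mathbb R^k$ defined by polynomials of degree at most $p$ has at most $p(2p-1)^{k-1}$ connected components.

Let $A$ and $B$ be homogeneous polynomials of degree $p$ in at most $n$ variables, and put

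$$Z(A,B)=\{(f,\lambda):\nabla A(f)=\lambda\nabla B(f),\ B(f)=1\}.$$

This set has at most $p(2p-1)^n$ components. Euler's identity gives $\lambda=A(f)$ on it. Along a smooth path in it, $dA=\lambda\,dB=0$. Any two points in a component of a real algebraic set are joined by a continuous path in that set which is smooth except at finitely many points (Bochnak et al., 1998, Chap. 2). Hence $\lambda$ is constant on each component, and takes at most $p(2p-1)^n$ values on $Z(A,B)$.

If $p$ is even, take $A=S_p$ and $B=\|\cdot\|^p$. This proves the even case.

If $p$ is odd, consider the hyperplanes $f(v)=0$, and $f(v)=\bar f(e)$ for $v\in e$. We have $\sum_e|e|\le dn$, and also

$$\sum_e|e|\le r\sum_{s\le r}\binom ns\le n(3n/r)^r.$$

So there are at most $\lfloor2\rho n\rfloor$ hyperplanes. They divide the space into at most

$$\sum_{i\le n}\binom{\lfloor2\rho n\rfloor}{i}\le(6\rho)^n$$

open chambers. On each chamber, $S_p$ and $\|\cdot\|^p$ agree with homogeneous polynomials $A$ and $B$ of degree $p$. Both functions are $C^1$, so their values and gradients agree with those of $A$ and $B$ on the closure of the chamber. Every eigenvector of norm one lies in such a closure, and thus gives a point of the corresponding set $Z(A,B)$. Summing over the chambers proves the odd case.

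Corollary 5 follows from Theorems 3 and 4, together with $L_p\le N_p$. ∎

### Proof of Corollary 14

Let $f$ be a local minimizer of $R_p^{(2)}$. The left side of (3), evaluated at $f+c\mathbf 1$, is continuous in $c$ and tends to $\pm\infty$ as $c\to\pm\infty$. Some shift of $f$ therefore satisfies (3). By shift invariance, this vector is a local minimizer with the same value, and it remains one on the constraint set. The bounds follow from Theorem 3. ∎
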